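# A Direct Proof of the Representative Agent Formulation of the Cross Moment Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cross Moment (CMM) model of discrete choice selects, among all distributions of the utilities with a given mean and covariance matrix, one that maximizes the expected utility of the best alternative. Ahipasaoglu, Li and Natarajan showed that, for a positive definite covariance matrix, this problem reduces to maximizing an explicit function over the unit simplex, and that the maximizer is the vector of choice probabilities. Their derivation passes through a sequence of semidefinite programs. We give a short, self-contained proof that diagonalizes one matrix and completes a square. Under the same assumption, the equality case shows that the maximizer is unique, that no optimal distribution has ties with positive probability, and that all optimal distributions have the same choice probabilities. The method also recovers the strong concavity of the objective function, its gradient in the relative interior of the simplex, and the formula that inverts the choice probabilities.

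## 1 Introduction

Suppose that each agent in a population picks one alternative from $[n]=\{1,\dots,n\}$, where $n\ge2$. Alternative $i$ has the random utility $\tilde u_i=\mu_i+\tilde\epsilon_i$, and an agent picks an alternative of highest utility. We are interested in the resulting choice probabilities when only the first two moments of the utilities are specified.

*Notation: A tilde marks a random quantity. We write $e_i$ for the $i$th unit vector, $e$ for the vector of ones, and $\Delta_{n-1}=\{x\in\mathbb R^n : x\ge0,\ e^Tx=1\}$ for the unit simplex. $\operatorname{Diag}(x)$ is the diagonal matrix with diagonal $x$, and $\operatorname{diag}(M)$ is the diagonal of $M$ as a vector. The superscripts $1/2$ and $\dagger$ denote the positive semidefinite square root and the Moore-Penrose pseudoinverse. Norms are Euclidean.*

### 1.1 The Cross Moment Model

Write $\tilde\epsilon\sim(0,\Sigma)$ if $\tilde\epsilon$ has mean zero and covariance matrix $\Sigma$. The CMM model of Mishra, Natarajan, Tao and Teo [8] is the problem

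$$
Z^*_{\rm cmm}=\sup_{\tilde\epsilon\sim(0,\Sigma)}\ \mathbb E\Big(\max_{i\in[n]}\tilde u_i\Big). \tag{1}
$$

For $x\in\Delta_{n-1}$, let

$$
S(x)=\operatorname{Diag}(x)-xx^T,\qquad T(x)=\Sigma^{1/2}S(x)\Sigma^{1/2}.
$$

If a random index $\tilde I$ has distribution $x$, then $e_{\tilde I}$ has mean $x$ and covariance matrix $S(x)$. Both matrices are therefore positive semidefinite, and we may define the continuous functions

$$
V(x)=-\operatorname{trace}\big(T(x)^{1/2}\big),\qquad f(x)=\mu^Tx-V(x). \tag{2}
$$

The main theorem of Ahipasaoglu, Li and Natarajan [1, Theorem 1] is a representative agent formulation of (1). It states that if $\Sigma\succ0$, then $Z^*_{\rm cmm}$ is the maximum of $f$ over $\Delta_{n-1}$, and the maximizer gives the choice probabilities of the optimal distribution.

### 1.2 Earlier Derivations

The only earlier proof of this theorem that we know is the one in [1], which has four stages.

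1. Problem (1) is replaced by the semidefinite program of [8], which has $n$ matrix blocks. The interpretation of the solution as choice probabilities is taken from there.
2. This program is shown to be equivalent to the smaller one of Natarajan and Teo [10].
3. A Schur complement and a change of variables isolate an inner semidefinite program for each $x$.
4. The inner program is solved by a pseudoinverse formula from Dowson and Landau [3], Olkin and Pukelsheim [11] and Shapiro [12], which is checked by semidefinite duality.

Uniqueness of the maximizer comes from a separate proof of strong concavity, based on rank one perturbations of eigenvalues.

Several ingredients of our argument are known. Remark 1 of [1] interprets the inner program in terms of the cross moments of the noise and the random choice vector, and this is our starting point. The inequality in Lemma 1 below is a case of the covariance bound of [3, 11] (see also Gelbrich [5]), which we prove in place. For a fixed noise distribution, Galichon and Salanié [4] express the perturbation function as an optimization over couplings of the noise and the choice. Drawing the alternative first and the utilities afterwards is a standard way of attaining moment bounds (see [2, 8, 9] and, recently, [13]). Bounding expected maxima by the Cauchy-Schwarz inequality goes back at least to Gumbel [6] and Hartley and David [7].

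Our contribution is to argue with the random variables throughout, so that no semidefinite program is needed, and to read the statements about choice probabilities from the case of equality. The paper is organized as follows, with $\Sigma\succ0$ assumed in all results.

(a) In Section 2, we prove the representative agent formulation, including uniqueness and the absence of ties. The only matrix decomposition used is the spectral theorem, and no result of the papers above is invoked.

(b) In Section 3, we apply the same method to the other structural results of [1], namely Theorems 3 to 6 there. This section is not needed for Section 2.

## 2 A Representative Agent Formulation by Coupling

In this section, we first let the agent choose by any rule, optimal or not, that has prescribed choice probabilities. We then optimize over these probabilities.

### 2.1 Fixed Choice Probabilities

**Definition 1.** *For $x\in\Delta_{n-1}$, an $x$-pair consists of a random vector $\tilde\epsilon\sim(0,\Sigma)$ and a random index $\tilde I$ with distribution $x$, defined on the same probability space. Its value is $\mathbb E(\tilde u_{\tilde I})$, where $\tilde u=\mu+\tilde\epsilon$. The pair is tight if its value is $f(x)$.*

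**Lemma 1.** *Assume that $\Sigma\succ0$ and let $x\in\Delta_{n-1}$.*

*(a) Every $x$-pair has value at most $f(x)$.*

*(b) There is a matrix $A(x)$ such that an $x$-pair is tight if and only if $e_{\tilde I}=x+A(x)\tilde\epsilon$ almost surely.*

*(c) A tight $x$-pair exists.*

**Proof:** Write $T(x)=QD^2Q^T$, with $Q$ orthogonal, $D=\operatorname{Diag}(d)$ and $d\ge0$. The invertible matrix $L=\Sigma^{1/2}Q$ satisfies

$$
LL^T=\Sigma,\qquad L^TS(x)L=D^2,
$$

and $f(x)=\mu^Tx+\sum_k d_k$. Given an $x$-pair, put

$$
\tilde\xi=L^{-1}\tilde\epsilon,\qquad \tilde\zeta=L^T(e_{\tilde I}-x). \tag{3}
$$

Both vectors have mean zero, and their covariance matrices are the identity and $D^2$, respectively. Since $\tilde\xi^T\tilde\zeta=\tilde\epsilon_{\tilde I}-x^T\tilde\epsilon$, the value of the pair is $\mu^Tx+\sum_k\mathbb E(\tilde\xi_k\tilde\zeta_k)$.

If $d_k=0$, then $\tilde\zeta_k=0$ almost surely. If $d_k>0$, then $\mathbb E\big[(\tilde\zeta_k-d_k\tilde\xi_k)^2\big]=2d_k\big(d_k-\mathbb E(\tilde\xi_k\tilde\zeta_k)\big)$. Summing over $k$ gives

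$$
f(x)-\mathbb E(\tilde u_{\tilde I})=\sum_{k:\,d_k>0}\frac{\mathbb E\big[(\tilde\zeta_k-d_k\tilde\xi_k)^2\big]}{2d_k}. \tag{4}
$$

This proves (a). It also shows that the pair is tight exactly when $\tilde\zeta=D\tilde\xi$ almost surely, which is (b) with $A(x)=L^{-T}DL^{-1}$.

For (c), draw $\tilde I$ from $x$ and form $\tilde\zeta$ as in (3). Set $\tilde\xi_k=\tilde\zeta_k/d_k$ whenever $d_k>0$. Let the remaining $\tilde\xi_k$ be standard normal, independent of each other and of $\tilde I$. Then $\tilde\xi$ has mean zero and identity covariance matrix, and $\tilde\zeta=D\tilde\xi$ almost surely. Hence $(L\tilde\xi,\tilde I)$ is a tight $x$-pair. ■

### 2.2 Optimizing the Choice Probabilities

**Theorem 1.** *Assume that $\Sigma\succ0$. Then the supremum in (1) is attained, and*

$$
Z^*_{\rm cmm}=\max\Big\{\mu^Tx+\operatorname{trace}\Big(\big(\Sigma^{1/2}S(x)\Sigma^{1/2}\big)^{1/2}\Big)\ \Big|\ x\in\Delta_{n-1}\Big\}. \tag{5}
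$$

*The maximizer $x^*$ in (5) is unique. Under every distribution that attains (1), the best alternative is almost surely unique, and*

$$
P\Big(i=\operatorname*{argmax}_{k\in[n]}\tilde u_k\Big)=x_i^*,\qquad\forall i\in[n].
$$

**Proof:** Let $f^*$ be the maximum of the continuous function $f$ on the compact set $\Delta_{n-1}$.

*Step 1: The optimal value.* Given $\tilde\epsilon\sim(0,\Sigma)$, let $\tilde I$ be a random index of highest utility, such as the smallest one, and let $x$ be its distribution. By Lemma 1(a),

$$
\mathbb E\Big(\max_i\tilde u_i\Big)=\mathbb E(\tilde u_{\tilde I})\le f(x)\le f^*. \tag{6}
$$

Conversely, a tight pair for a maximizer of $f$ satisfies $\mathbb E(\max_i\tilde u_i)\ge\mathbb E(\tilde u_{\tilde I})=f^*$. Thus (5) holds and the supremum is attained.

*Step 2: Uniqueness.* Let $x$ and $y$ maximize $f$, and put $z=(x+y)/2$. Toss an independent fair coin, and use a tight $x$-pair on heads and a tight $y$-pair on tails. The result is a $z$-pair of value $f^*\ge f(z)$, so it is tight by Lemma 1(a). By Lemma 1(b),

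$$
e_{\tilde I}=z+A(z)\tilde\epsilon\quad\text{almost surely.}
$$

Conditional on heads, $e_{\tilde I}$ has mean $x$ and $\tilde\epsilon$ has mean zero. Hence $x=z$, and so $x=y$.

*Step 3: The choice probabilities.* Let $\tilde\epsilon$ attain (1), and let $\tilde I$ be any random index of highest utility. Then equality holds throughout (6). So $\tilde I$ has distribution $x^*$ and the pair is tight, which gives

$$
e_{\tilde I}=x^*+A(x^*)\tilde\epsilon\quad\text{almost surely.}
$$

The right side does not depend on how $\tilde I$ was selected. The smallest and the largest index of highest utility therefore agree almost surely, and their common distribution is $x^*$. ■

**Remark 1.** *For the reduced semidefinite program, it is noted in [1, Section 2.1] that $x_i^*$ is a lower bound on the probability that $i$ is a best alternative, and that the bound is exact in the absence of ties. Step 3 shows that this proviso holds for every optimal distribution when $\Sigma\succ0$. Some assumption on $\Sigma$ is needed: if $\Sigma=0$ and $\mu=0$, all the alternatives tie.*

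## 3 Further Implications

In this section, we derive the remaining structural properties of the model by the same method.

### 3.1 Strong Concavity

Repeating Step 2 with a biased coin gives [1, Theorem 3] with an explicit constant.

**Theorem 2.** *Assume that $\Sigma\succ0$, and let $m=\lambda_{\min}(\Sigma)\sqrt{2/\lambda_{\max}(\Sigma)}$, where $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues. For all $x,y\in\Delta_{n-1}$ and $t\in(0,1)$,*

$$
f\big(tx+(1-t)y\big)\ge tf(x)+(1-t)f(y)+\frac m2\,t(1-t)\|x-y\|^2.
$$

*Equivalently, $V$ is strongly convex with parameter $m$.*

**Proof:** Let $z=tx+(1-t)y$. Use a tight $x$-pair with probability $t$ and a tight $y$-pair otherwise. This gives a $z$-pair of value $tf(x)+(1-t)f(y)$. Define $L,D,\tilde\xi,\tilde\zeta$ at the point $z$.

The conditional mean of $\tilde\zeta-D\tilde\xi$ is $(1-t)L^T(x-y)$ in the first case and $-tL^T(x-y)$ in the second. By Jensen's inequality and $LL^T=\Sigma$,

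$$
\mathbb E\big[\|\tilde\zeta-D\tilde\xi\|^2\big]\ge t(1-t)(x-y)^T\Sigma(x-y)\ge t(1-t)\lambda_{\min}(\Sigma)\|x-y\|^2.
$$

The absolute row sums of $S(z)$ are $2z_i(1-z_i)\le1/2$. Its eigenvalues are therefore at most $1/2$, and $d_k^2\le\lambda_{\max}(\Sigma)/2$ for all $k$. The coordinates of $\tilde\zeta-D\tilde\xi$ with $d_k=0$ vanish almost surely. Hence the right side of (4) is at least $\mathbb E\big[\|\tilde\zeta-D\tilde\xi\|^2\big]/\sqrt{2\lambda_{\max}(\Sigma)}$, and the result follows. ■

### 3.2 The Gradient and the Inversion of Choice Probabilities

For $x$ in the relative interior $\operatorname{rint}(\Delta_{n-1})$, define

$$
M(x)=\Sigma^{1/2}\big(T(x)^{1/2}\big)^\dagger\Sigma^{1/2},\qquad g(x)=M(x)x-\tfrac12\operatorname{diag}\big(M(x)\big).
$$

In the notation of Lemma 1, $M(x)=LD^\dagger L^T$. The next theorem contains Theorems 4, 5 and 6 of [1].

**Theorem 3.** *Assume that $\Sigma\succ0$.*

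*(a) For every $\mu$, the maximizer $x^*$ lies in $\operatorname{rint}(\Delta_{n-1})$.*

*(b) If $x\in\operatorname{rint}(\Delta_{n-1})$ and $e^Tv=0$, the derivative of $V$ at $x$ in the direction $v$ is $g(x)^Tv$.*

*(c) The map $\mu\mapsto x^*$ is a bijection from $\{\mu:\mu_1=0\}$ onto $\operatorname{rint}(\Delta_{n-1})$, with inverse $x\mapsto g(x)-g_1(x)e$.*

*(d) The norm of the projected gradient $g(x)-\frac1n\big(e^Tg(x)\big)e$ tends to infinity as $x$ approaches the relative boundary of the simplex.*

**Proof:**

(a) Take the tight $x^*$-pair constructed in Lemma 1(c). Its value is $Z^*_{\rm cmm}$, so $\tilde u_{\tilde I}=\max_k\tilde u_k$ almost surely. Suppose that $x_j^*=0$. Choose $i$ with $x_i^*>0$ and put $w=L^T(e_i-e_j)$.

Conditional on $\tilde I=i$, the difference $\tilde u_i-\tilde u_j$ is a constant plus the normal variable $\sum_{k:\,d_k=0}w_k\tilde\xi_k$. This difference is almost surely nonnegative, so $w_k=0$ whenever $d_k=0$. Thus $w$ lies in the range of $D^2=L^TS(x^*)L$, and $e_i-e_j$ lies in the range of $S(x^*)$. This is impossible, because row $j$ of $S(x^*)$ is zero.

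(b) Define $L$, $D$ and $M$ at the point $x$. The quadratic form $a^TS(x)a$ is the variance of $a_{\tilde I}$ when $\tilde I$ has distribution $x$. Since all entries of $x$ are positive, it vanishes only for multiples of $e$. The range of $S(x)$ is therefore $e^\perp$, and every vector $L^T(e_j-x)$ lies in the range of $D^2$.

Let $y\in\Delta_{n-1}$ and take a tight $y$-pair $(\tilde\epsilon,\tilde J)$. Put $\tilde\xi=L^{-1}\tilde\epsilon$ and $\tilde\zeta=L^T(e_{\tilde J}-x)$. Then $\tilde\zeta_k=0$ whenever $d_k=0$, and so

$$
\begin{aligned}
-V(y)=\mathbb E(\tilde\xi^T\tilde\zeta)
&\le\frac12\sum_{k:\,d_k>0}\mathbb E\Big(d_k\tilde\xi_k^2+\frac{\tilde\zeta_k^2}{d_k}\Big)\\
&=\tfrac12\operatorname{trace}(D)+\tfrac12\,\mathbb E\big[(e_{\tilde J}-x)^TM(e_{\tilde J}-x)\big]\\
&=\tfrac12\operatorname{trace}(D)+\tfrac12x^TMx-g(x)^Ty.
\end{aligned}
$$

Equality holds for $y=x$, since then $\tilde\zeta=D\tilde\xi$ almost surely. Subtracting this case gives

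$$
V(y)-V(x)\ge g(x)^T(y-x),\qquad\forall y\in\Delta_{n-1}. \tag{7}
$$

Throughout the relative interior, the null space of $T(x)$ is spanned by the same unit vector $q$, proportional to $\Sigma^{-1/2}e$. Hence $\big(T(x)^{1/2}\big)^\dagger=\big(T(x)+qq^T\big)^{-1/2}-qq^T$, and $g$ is continuous there. For small $|t|$, applying (7) at $x$ and at $x+tv$ gives

$$
t\,g(x)^Tv\le V(x+tv)-V(x)\le t\,g(x+tv)^Tv.
$$

Dividing by $t$ and letting $t\to0$ proves (b).

(c) By (a) and (b), a maximizer $x$ of $f$ lies in the relative interior, and $\mu-g(x)$ is a multiple of $e$. By (7), these two conditions are also sufficient. When $\mu_1=0$, the second condition reads $\mu=g(x)-g_1(x)e$.

(d) If the claim fails, there are points $x^k\in\operatorname{rint}(\Delta_{n-1})$ converging to a boundary point $\hat x$ whose projected gradients $\mu^k$ converge to some $\hat\mu$. By (7), $x^k$ maximizes $(\mu^k)^Ty-V(y)$ over $y\in\Delta_{n-1}$. By continuity, $\hat x$ maximizes $\hat\mu^Ty-V(y)$, contradicting (a). ■

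## 4 Conclusion

For a positive definite covariance matrix, the representative agent formulation of the CMM model follows from the sum of squares identity (4). Its nonnegativity gives the upper bound, and making the squares vanish constructs an optimal distribution. The same equality condition makes the choice vector an affine function of the noise, which rules out both ties and a second maximizer. We have not revisited the gradient algorithm of [1] or its rate of convergence.

## Bibliography

[1] S. D. Ahipasaoglu, X. Li, and K. Natarajan, *A convex optimization approach for computing correlated choice probabilities with many alternatives*, IEEE Transactions on Automatic Control, 64 (2019), pp. 190–205. Our numbering refers to the preprint of May 25, 2016.

[2] D. Bertsimas, K. Natarajan, and C.-P. Teo, *Tight bounds on expected order statistics*, Probability in the Engineering and Informational Sciences, 20 (2006), pp. 667–686.

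[3] D. C. Dowson and B. V. Landau, *The Fréchet distance between multivariate normal distributions*, Journal of Multivariate Analysis, 12 (1982), pp. 450–455.

[4] A. Galichon and B. Salanié, *Cupid's invisible hand: Social surplus and identification in matching models*, Review of Economic Studies, 89 (2022), pp. 2600–2629.

[5] M. Gelbrich, *On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces*, Mathematische Nachrichten, 147 (1990), pp. 185–203.

[6] E. J. Gumbel, *The maxima of the mean largest value and of the range*, Annals of Mathematical Statistics, 25 (1954), pp. 76–84.

[7] H. O. Hartley and H. A. David, *Universal bounds for mean range and extreme observation*, Annals of Mathematical Statistics, 25 (1954), pp. 85–99.

[8] V. K. Mishra, K. Natarajan, H. Tao, and C.-P. Teo, *Choice prediction with semidefinite optimization when utilities are correlated*, IEEE Transactions on Automatic Control, 57 (2012), pp. 2450–2463.

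[9] K. Natarajan, M. Song, and C.-P. Teo, *Persistency model and its applications in choice modeling*, Management Science, 55 (2009), pp. 453–469.

[10] K. Natarajan and C.-P. Teo, *On reduced semidefinite programs for second order moment bounds with applications*, Mathematical Programming, 161 (2017), pp. 487–518.

[11] I. Olkin and F. Pukelsheim, *The distance between two random vectors with given dispersion matrices*, Linear Algebra and its Applications, 48 (1982), pp. 257–263.

[12] A. Shapiro, *Extremal problems on the set of nonnegative definite matrices*, Linear Algebra and its Applications, 67 (1985), pp. 7–18.

[13] B. Unluturk, D. Padmanabhan, and K. Natarajan, *On completely positive and semidefinite programs for moment bounds on maximum of random quadratics*, arXiv:2610.19684 (2026).
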